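# The truncation error of spatial functional principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial function-on-function regression expands the response curves in spatial functional principal components (SFPCs), which maximize variance times Moran's I. We ask what is lost by using this basis in place of ordinary principal components. If the spatial autocorrelation function has rank $r$, no sample SFPC beyond the first $2r$ converges to a deterministic function. We show that these noise components nevertheless approximate the response at the optimal rate, and we find the exact constant. For Gaussian innovations with eigenvalues of order $j^{-\alpha}$, truncation in the SFPC basis acts as an explicit arctangent filter. The ratio of its reconstruction error to that of ordinary principal components tends to a number that depends on $\alpha$ alone, and equals $27/16$ for Brownian errors. The result covers asymmetric weight matrices and autocorrelation functions of infinite rank, under a growth condition on the number of components that we show is sharp. For coefficient functions the basis saturates: when the rank is finite, we obtain an explicit lower bound, of the order of the $K$th eigenvalue, on the integrated squared error of every estimator built from $K$ SFPCs.

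## 1 Introduction

Principal components that reward spatial autocorrelation as well as variance go back to Wartenberg (1985) and Jombart et al. (2008). Khoo et al. (2023) applied the idea to curves observed on areal units, and Pathmanathan et al. (2024) developed a multivariate version with permutation tests. In these works the spatial functional principal components (SFPCs) serve mainly to display spatial patterns.

Beyaztas et al. (2024) gave them a different role. Their spatial function-on-function regression (SFoFR) model is

$$
Y_i(t)=\sum_{i'=1}^n w_{ii'}\int_0^1 Y_{i'}(u)\rho(u,t)\,du+\int_0^1 X_i(s)\beta(s,t)\,ds+\epsilon_i(t),\qquad i=1,\dots,n. \tag{1}
$$

They expand the response, the errors, both arguments of $\rho$ and the second argument of $\beta$ in the leading SFPCs of the response. The scores are then fitted by the method of Zhu et al. (2020). Their asymptotic theory assumes that the curves are finite-dimensional and that the sample SFPCs are consistent. Related models have been estimated in prespecified bases (Hoshino, 2024; Fidan et al., 2026).

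This raises the question of whether the SFPCs are a good basis. Their criterion gives the value zero to a direction without spatial autocorrelation, however large its variance, so it offers no evident reason why they should approximate the curves. Much is known for ordinary functional principal components (FPCs), including their reconstruction error (Reiss and Wahl, 2020) and their consistency under spatial dependence (Hörmann and Kokoszka, 2013). We know of no corresponding approximation result for SFPCs.

The closest mathematical work is in random matrix theory. The scalar fixed-point equation that we use is of the type obtained by Bai and Zhang (2010) for the product of a Wigner matrix and a covariance matrix, and by Wang and Paul (2014) for separable sample covariance matrices. Reading eigenvector overlaps from a weighted resolvent follows Ledoit and Péché (2011). Dereziński et al. (2020) showed that projection on a random sketch acts as a ridge filter, and Cheng (2026) gives spectral laws for the sample covariance operator of independent Hilbert-space observations. The operator that defines the SFPCs is outside these results. It is infinite-dimensional and indefinite, its data have a non-separable covariance, and its mean can be much larger than its fluctuations.

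We determine the asymptotic truncation error of the SFPC basis in closed form. Beyond a threshold, the components are generated by sampling noise. The noise is largest in directions of large variance, and this makes the basis optimal for the response up to an explicit factor. The same noise mixes rough directions into the retained components, which limits the accuracy attainable for smooth coefficient functions.

Section 2 states the conditions and shows that the later SFPCs are inconsistent. Section 3 contains the main results. Section 4 gives numerical values and two examples, one of which establishes sharpness. Section 5 concludes. All proofs are in the supplementary material that follows.

## 2 Model, notation, and conditions

Let $H=L^2[0,1]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, $s_j(\cdot)$ for the $j$th singular value, and $\preceq$ for the order of self-adjoint operators. Put

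$$
(Rf)(t)=\int_0^1 f(u)\rho(u,t)\,du,\qquad U_i=\int_0^1X_i(s)\beta(s,\cdot)\,ds+\epsilon_i .
$$

A sample of curves is regarded as an operator from $\mathbb R^n$ to $H$ whose columns are the curves. With $W=(w_{ii'})$, model (1) reads $\mathbf Y=R\mathbf YW^\top+\mathbf U$. Define

$$
\overline W=(W+W^\top)/2,\qquad \sigma=\|\overline W\|_F,\qquad n_W=\sigma^2/\|\overline W\|^2 .
$$

The variance of the scores $\langle Y_i,f\rangle$ times their Moran's I equals $\langle f,\widehat Mf\rangle$, where

$$
\widehat M=n^{-1}\mathbf Y\overline W\mathbf Y^\top .
$$

The SFPCs $\widehat\phi_1,\widehat\phi_2,\dots$ are the orthonormal eigenfunctions of $\widehat M$. As in Pathmanathan et al. (2024), the eigenvalues are ordered so that $|\widehat\theta_1|\ge|\widehat\theta_2|\ge\cdots$. Let $P_K$ be the projection on the first $K$ SFPCs, and $P^+$ the projection on all SFPCs with a positive eigenvalue.

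We use the following conditions, in which only $W$ and $K$ depend on $n$.

- **$C_1$.** The $U_i$ are independent centered Gaussian curves with a common injective covariance operator $\Gamma$. Its eigenfunctions are $e_j$, its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and $j^\alpha\lambda_j$ has a finite positive limit for some $\alpha>1$.
- **$C_2$.** The diagonal of $W$ is zero and $n_W\to\infty$. The norms $\|W\|$ and $\|(I-W\otimes R)^{-1}\|$ are bounded in $n$.
- **$C_3$.** $R=\Gamma^{1/2}J$ for a bounded operator $J$. We put $A=J\Gamma^{1/2}$.
- **$C_4$.** $K\to\infty$, $K/n_W\to0$, and $\|W\|_F\,s_{\lceil\varepsilon K\rceil}(A)=o(\sqrt K)$ for every $\varepsilon>0$.

Condition $C_1$ holds with $\alpha=2$ for Brownian errors and an independent finite-dimensional Gaussian predictor. The bounds in $C_2$ hold if $\|R\|<1$ and $W$ is the row normalization of a symmetric nonnegative matrix with comparable row sums. This covers the exponential and inverse distance weights of Beyaztas et al. (2024), for which $n_W$ has order $n$ and $n/\log^2n$, respectively. Condition $C_3$ says that $R$ maps into the reproducing kernel space $H_\Gamma=\Gamma^{1/2}H$, whose norm is $\|f\|_\Gamma=\|\Gamma^{-1/2}f\|$.

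The last part of $C_4$ says that the spatial signal has fallen below the sampling noise well before the $K$th component. It is automatic when $\rho$ has finite rank, as Beyaztas et al. (2024) assume. If $J$ is Hilbert–Schmidt, then $s_j(A)=o(j^{-(\alpha+1)/2})$, and it holds whenever $K\ge n^{1/(\alpha+2)}$.

**Proposition 2.1.** *Assume $C_1$–$C_3$, and let $R$ have finite rank $r\ge0$. Then the range of $\mathbb E\widehat M$ lies in*

$$
\mathcal S=\operatorname{ran}R+\Gamma(\operatorname{ran}R^\top),
$$

*which has dimension at most $2r$. For fixed $k>2r$, there is no $\phi\in H$ such that $\min_\pm\|\widehat\phi_k\pm\phi\|\to0$ in probability.*

Thus the quality of the basis cannot be deduced from consistency of its elements.

## 3 Truncation in the SFPC basis

Let $\vartheta=\pi\alpha/(2\alpha-1)\in(\pi/2,\pi)$ and

$$
h(y)=\vartheta^{-1}\arg\big(1+ye^{\mathrm i\vartheta}\big),\qquad y\ge0 .
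$$

This function increases from 0 to 1 and satisfies $h(y)+h(1/y)=1$. Define $I_\alpha=(\pi/\alpha)/\sin(\pi/\alpha)$ and

$$
b_\alpha=\frac{\pi\sin(\vartheta/\alpha)}{\vartheta\sin(\pi/\alpha)},\qquad
c_\alpha=b_\alpha^{\alpha-1}\frac{\pi\sin\vartheta}{\vartheta\sin(\pi/\alpha)},\qquad
d_\alpha=b_\alpha^{\alpha}\frac{\sin\vartheta}{\vartheta},\qquad
\tau_\alpha=\big(I_\alpha b_\alpha^{2\alpha-1}\big)^{1/2}.
$$

### 3.1 Approximation of the response

For an orthogonal projection $P$, let $\mathcal E(P)=n^{-1}\sum_i\|Y_i-PY_i\|^2$. Its minimum over projections of rank $K$ is attained by the ordinary sample FPCs and is denoted by $\mathcal E_K^{\rm FPC}$.

**Theorem 3.1.** *Under $C_1$–$C_4$, the following hold, with limits in probability.*

*(i) $n|\widehat\theta_K|/(\sigma\sqrt K\lambda_K)\to\tau_\alpha$.*

*(ii) For $0<a<a'<\infty$,*

$$
\frac1K\sum_{aK<j\le a'K}\|e_j-P_Ke_j\|^2\to\int_a^{a'}h\{(b_\alpha x)^\alpha\}\,dx .
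$$

*(iii) $\mathcal E_K^{\rm FPC}/(K\lambda_K)\to1/(\alpha-1)$, and*

$$
\mathcal E(P_K)\big/\mathcal E_K^{\rm FPC}\to c_\alpha .
$$

*In particular, the limit is $27/16$ when $\alpha=2$.*

*(iv) $I-P_K\preceq O_p(1)\,\lambda_K(\Gamma+\lambda_K)^{-1}$. Hence $\|f-P_Kf\|^2\le O_p(\lambda_K)\|f\|_\Gamma^2$ simultaneously for all $f\in H_\Gamma$.*

*(v) $\mathcal E(P^+)/\mathcal E_K^{\rm FPC}\to\infty$.*

**Remark 3.1.** Given $\alpha$, the limits do not depend on $W$, $\rho$ or $\beta$. By (iii), the SFPC basis needs asymptotically $c_\alpha^{1/(\alpha-1)}$ times as many components as the FPC basis to reach the same error. By (v), the components with negative Moran's I cannot be omitted, even if $\rho$ is positive everywhere.

**Remark 3.2.** If $\vartheta$ is treated as a free parameter, $h(y)$ tends to $y/(1+y)$ as $\vartheta\to0$, and to the step function at $y=1$ as $\vartheta\to\pi$. These limits are the ridge filter of a random sketch (Dereziński et al., 2020) and the sharp cutoff of the FPCs.

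### 3.2 Approximation of the coefficient functions

The next result shows that additional smoothness does not improve the rate in Theorem 3.1(iv).

**Theorem 3.2.** *Assume $C_1$–$C_4$, and let $R$ have finite rank. Write a fixed $f\in H_\Gamma$ as $f_0+f_1$, where $f_1\in\mathcal S$ and $f_0$ is orthogonal to $\mathcal S$ in $H_\Gamma$. Then*

$$
\|f-P_Kf\|^2=d_\alpha\lambda_K\|f_0\|_\Gamma^2+\|f_1-P_Kf_1\|^2+o_p(\lambda_K).
$$

We say that $(\widehat\rho,\widehat\beta)$ *uses at most $K$ SFPCs* if $\widehat\rho(\cdot,t)$ and $\widehat\beta(s,\cdot)$ lie in the range of $P_K$ for all $s$ and $t$. The SFoFR estimator has this form, whichever method is used to fit the scores. Let ISE denote integrated squared error, and let $\operatorname{dist}_\Gamma$ denote distance in $H_\Gamma$.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, suppose that $\int\|\rho(\cdot,t)\|_\Gamma^2dt$ and $\int\|\beta(s,\cdot)\|_\Gamma^2ds$ are finite. Every estimator that uses at most $K$ SFPCs satisfies*

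$$
\frac{\operatorname{ISE}(\widehat\rho)}{\lambda_K}\ge d_\alpha\int_0^1\operatorname{dist}_\Gamma^2\{\rho(\cdot,t),\mathcal S\}\,dt-o_p(1),
$$

$$
\frac{\operatorname{ISE}(\widehat\beta)}{\lambda_K}\ge d_\alpha\int_0^1\operatorname{dist}_\Gamma^2\{\beta(s,\cdot),\mathcal S\}\,ds-o_p(1).
$$

*Suppose that one of these integrals is positive and that a data-dependent number $\widehat K$ of SFPCs is used. If $\widehat K=O_p(1)$, the corresponding estimator is inconsistent. If $\widehat K=o_p(n^{1/\alpha})$ and $n^{1/\alpha}=O(n_W)$, then $n$ times its ISE tends to infinity in probability.*

The root-$n$ theorem of Beyaztas et al. (2024) concerns finite-dimensional curves. The corollary shows that it does not extend to infinite-dimensional errors with a bounded number of components, even when the coefficient functions remain finite-dimensional.

## 4 Numerical values and examples

Table 1 evaluates the formulas of Section 3.

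**Table 1.** Limiting constants.

| $\alpha$ | Error ratio $c_\alpha$ | Component ratio $c_\alpha^{1/(\alpha-1)}$ | Saturation constant $d_\alpha$ |
|---|---|---|---|
| 1.5 | 1.35 | 1.82 | 0.57 |
| 2 | 27/16 | 27/16 | 0.70 |
| 3 | 2.34 | 1.53 | 0.73 |
| 4 | 2.99 | 1.44 | 0.72 |

For a first example, let the $U_i$ be Brownian motions and let $\rho(u,t)=\rho_0\{e_1(u)+e_2(u)\}e_3(t)$ with $\rho_0\ne0$. Then $\mathcal S=\operatorname{span}(e_3,\lambda_1e_1+\lambda_2e_2)$ does not contain $e_1+e_2$. Any estimator that uses $K=o(n_W)$ SFPCs therefore has an ISE of order at least $K^{-2}$, although $\rho$ is a trigonometric polynomial of rank one. In contrast, $\operatorname{span}(e_1,e_2,e_3)$ is invariant under the average covariance operator of the response, and a fixed number of population FPCs represent $\rho$ exactly.

The second example shows that the growth condition in $C_4$ is sharp.

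**Proposition 4.1.** *Assume $C_1$. Let $W$ be symmetric with nonnegative entries, zero diagonal, $\|W\|\le1$ and $\sigma^2\asymp n$. Fix $\gamma\ge\alpha$, and let $Re_j=j^{-\gamma}e_j$ for even $j$ and $Re_j=0$ for odd $j$. If $K\to\infty$ and $K=o(n)$, then, in probability,*

$$
\frac{\mathcal E(P_K)}{\mathcal E_K^{\rm FPC}}\to
\begin{cases}
c_\alpha,& K/n^{1/(2\gamma+1)}\to\infty,\\
\infty,& K/n^{1/(2\gamma+1)}\to0 .
\end{cases}
$$

Below the threshold, the SFPCs follow the spatial signal and pass over directions that have large variance but no autocorrelation.

## 5 Conclusion

In the SFoFR model, the later SFPCs are generated by sampling noise. Provided that components of both signs are kept, they reconstruct the response within the factor $c_\alpha$ of the optimum. For smooth coefficient functions they can be much worse than ordinary FPCs, and no method of fitting the scores can repair the loss.

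Our proofs assume fully observed, centered Gaussian curves and polynomially decaying eigenvalues. We have not treated non-Gaussian curves, truncation levels proportional to $n_W$, or the critical order $K\asymp n^{1/(2\gamma+1)}$ in Proposition 4.1.

---

## Supplementary material

We prove Proposition 2.1, develop the resolvent estimates, and then prove the results of Sections 3 and 4. The positive constants $c$ and $C$ do not depend on $n$. Matrix entries refer to the basis $(e_j)$. Operators are complexified when needed, and $x^\top y$ is the bilinear extension of the inner product.

### Whitening and the proof of Proposition 2.1

Write $\mathbf U=\Gamma^{1/2}\mathbf Z$, where $\mathbf Z$ is an $\infty\times n$ array of independent standard normal variables. We view it as a standard cylindrical Gaussian vector on $\mathbb R^n\otimes H$. By $C_2$ and $C_3$, the operator

$$
\mathcal L=(I-W\otimes A)^{-1}=I+(I\otimes J)(I-W\otimes R)^{-1}(W\otimes\Gamma^{1/2})
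$$

and its inverse are bounded uniformly in $n$. Since $R\Gamma^{1/2}=\Gamma^{1/2}A$,

$$
\mathbf Y=\Gamma^{1/2}\mathbf V,\qquad \mathbf V=\mathcal L\mathbf Z=\mathbf Z+A\mathbf VW^\top .
$$

Let $\mathbf V_l=\mathcal L_l\mathbf Z$ for bounded operators $\mathcal L_1,\mathcal L_2$, and let $\Lambda$ be an $n\times n$ matrix. The singular value decomposition of $\Lambda$ gives

$$
\|\mathbb E\mathbf V_1\Lambda\mathbf V_2^\top\|\le\|\mathcal L_1\|\|\mathcal L_2\|\|\Lambda\|_1,\qquad
c(\operatorname{tr}\Lambda)I\preceq\mathbb E\mathbf V\Lambda\mathbf V^\top\preceq C(\operatorname{tr}\Lambda)I\ \text{ if }\Lambda\succeq0. \tag{S1}
$$

Suppose that $A$ has finite rank, and put $S=\operatorname{ran}A+\operatorname{ran}A^\top$, so that $\mathcal S=\Gamma^{1/2}S$. The operator $\mathcal L$ preserves $\mathbb R^n\otimes S$ and is the identity on its orthogonal complement. Hence, for the projection $\Pi$ on any closed subspace of $S^\perp$,

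$$
\Pi\mathbf V=\Pi\mathbf Z\ \text{ is independent of }(I-\Pi)\mathbf V,\qquad \Pi\,\mathbb E\mathbf V\overline W\mathbf V^\top=(\operatorname{tr}\overline W)\Pi=0. \tag{S2}
$$

We use two standard facts about a standard Gaussian matrix $\mathbf Z$. The first is

$$
\mathbb E\|F\mathbf ZF'\|\le\|F\|\|F'\|_F+\|F\|_F\|F'\| \tag{S3}
$$

(Halko et al., 2011, Proposition 10.1), which extends to Hilbert–Schmidt factors by approximation. The second is that, for size $N\times m$ with $N\ge m$, the least singular value exceeds $\sqrt N-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**Lemma S1.** *If $\|F_l\|\le1$ and $\|F_l\|_F^2\le N$ for $l=1,2$, then*

$$
\mathbb E\big\|F_1(\mathbf V_1\Lambda\mathbf V_2^\top-\mathbb E\mathbf V_1\Lambda\mathbf V_2^\top)F_2^\top\big\|
\le2\|\mathcal L_1\|\|\mathcal L_2\|\big(2\sqrt N\|\Lambda\|_F+N\|\Lambda\|\big).
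$$

*Proof.* We use Gaussian decoupling. Assume $\|\mathcal L_l\|=1$, let $\mathbf Z'$ be an independent copy of $\mathbf Z$, and put $\Phi(\mathbf Z,\mathbf Z')=F_1(\mathcal L_1\mathbf Z)\Lambda(\mathcal L_2\mathbf Z')^\top F_2^\top$. By Jensen's inequality, the left side is at most $\mathbb E\|\Phi(\mathbf Z,\mathbf Z)-\Phi(\mathbf Z',\mathbf Z')\|$. Replacing the pair by $(\mathbf Z\pm\mathbf Z')/\sqrt2$ bounds this by $2\mathbb E\|\Phi(\mathbf Z,\mathbf Z')\|$.

Each of $\mathcal L_1\mathbf Z$ and $\mathcal L_2\mathbf Z'$ becomes standard after adding an independent centered Gaussian array. Jensen's inequality therefore gives the bound $2\mathbb E\|F_1\mathbf Z\Lambda\mathbf Z'^\top F_2^\top\|$. Apply (S3) first to $\mathbf Z$ and then to $\mathbf Z'$. ∎

**Proof of Proposition 2.1.** The assertion on the range follows from (S2). Lemma S1 gives $\|\widehat M-\mathbb E\widehat M\|=O_p(\sigma/n)$. By Weyl's inequality, $\widehat\theta_k=O_p(\sigma/n)$ for $k>2r$.

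Suppose that $\widehat\phi_k\to\phi$ in probability after a choice of signs. Choose $f\ne0$ orthogonal in $H$ to $\mathcal S$, $\phi$ and $\Gamma\phi$. Then $\|\widehat Mf\|=O_p(\sigma/n)$, so

$$
\langle\widehat Mf,\phi\rangle=\widehat\theta_k\langle f,\widehat\phi_k\rangle+\langle\widehat Mf,\phi-\widehat\phi_k\rangle=o_p(\sigma/n).
$$

On the other hand, $\Gamma^{1/2}f$ is orthogonal to $S$ and to $\Gamma^{1/2}\phi$. By (S2), the Gaussian vectors $\mathbf Y^\top f$ and $\mathbf Y^\top\phi$ are independent, and their covariance matrices are at least $cI$. Thus $n\langle\widehat Mf,\phi\rangle=(\mathbf Y^\top f)^\top\overline W(\mathbf Y^\top\phi)$ has variance at least $c\sigma^2$. Its fourth moment is at most nine times its squared variance. The Paley–Zygmund inequality contradicts the last display. ∎

### Resolvent estimates

Assume $C_1$–$C_4$ and define

$$
\Delta=\Gamma(\Gamma+\lambda_K)^{-1},\qquad E=I-\Delta,\qquad D=\frac{\overline W}{\sigma\sqrt K},\qquad T=\Delta^{1/2}\mathbf VD\mathbf V^\top\Delta^{1/2}.
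$$

Since $E^{-1}\Delta=\Gamma/\lambda_K$, the rescaled operator satisfies

$$
\mathcal M:=\frac{n\widehat M}{\sigma\sqrt K\lambda_K}=E^{-1/2}TE^{-1/2}.
$$

We have $\operatorname{tr}D=0$, $\|D\|_F^2=1/K$ and $K\|D\|=(K/n_W)^{1/2}\to0$. The diagonal entries of $\Delta$ and $E$ satisfy

$$
\operatorname{tr}\Delta\le CK,\qquad\sum_{j>a'K}\Delta_j\le CK(a')^{1-\alpha}\quad(a'\ge1),\qquad\sup_{j>aK}E_j^{-1}=O(1)\quad(a>0\text{ fixed}). \tag{S4}
$$

In particular, Lemma S1 gives $\|T-\mathbb ET\|=O_p(1)$. The norm of $\mathbb ET$ may diverge. A superscript $0$ means that $\mathbf V$ is replaced by $\mathbf Z$, which is the special case $R=0$.

**Lemma S2.** *If $\Lambda\succeq0$, $\operatorname{tr}\Lambda=1$ and $K\|\Lambda\|\to0$, then*

$$
\mathbb E\|\Delta^{1/2}\mathbf V\Lambda\mathbf V^\top\Delta^{1/2}-\Delta\|_1=o(K).
$$

*This applies to $\Lambda=KD^2$ and to $\Lambda=I/n$.*

*Proof.* We use

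$$
\|FF^\top-F'F'^\top\|_1\le\|F-F'\|_F(\|F\|_F+\|F'\|_F). \tag{S5}
$$

The operator $A$ is Hilbert–Schmidt, so (S1) gives $\mathbb E\|A\mathbf VW^\top\Lambda^{1/2}\|_F^2\le C$. Replacing $\mathbf V$ by $\mathbf Z$ therefore costs $O(\sqrt K)$. By (S4) and (S5), deleting the coordinates $j>a'K$ costs at most $CK(a')^{(1-\alpha)/2}$.

The remaining matrix is centered and has dimension at most $a'K$. Its expected operator norm tends to zero by Lemma S1, because $\|\Lambda\|_F^2\le\|\Lambda\|$. Let $n\to\infty$ and then $a'\to\infty$. ∎

**Lemma S3.** *There are operators $A'$ of rank at most $r_n=o(K)$, with $\|A-A'\|\to0$, such that the operator $T'$ obtained on replacing $A$ by $A'$ satisfies*

$$
\|T-T'\|=o_p(1),\qquad \operatorname{rank}(T'-T^0)\le2r_n .
$$

*Proof.* By $C_4$, choose $r_n\to\infty$ with $r_n=o(K)$ and $\|W\|_Fs_{r_n}(A)=o(\sqrt K)$. Truncate the singular value decomposition of $A$ after $r_n$ terms. For large $n$, the operator $\mathcal L'=(I-W\otimes A')^{-1}$ and its inverse are uniformly bounded. Put $\mathbf V'=\mathcal L'\mathbf Z$.

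Since $W\otimes I$ commutes with $\mathcal L$, we have $\mathbf V-\mathbf V'=\mathbf V''W^\top$, where $\mathbf V''=\mathcal L\{I\otimes(A-A')\}\mathcal L'\mathbf Z$. Therefore

$$
T-T'=\Delta^{1/2}\big(\mathbf V''W^\top D\mathbf V^\top+\mathbf V'DW\mathbf V''^\top\big)\Delta^{1/2}.
$$

By (S1), the mean has norm at most $Cs_{r_n}(A)\|W\|_F\|D\|_F=o(1)$. By Lemma S1, the centered part is $O_p\{s_{r_n}(A)\}=o_p(1)$. The rank bound follows from $\mathbf V'-\mathbf Z=A'\mathbf V'W^\top$. ∎

For fixed $\eta>0$, put $G=(T-\mathrm i\eta E)^{-1}$, so that

$$
(\mathcal M-\mathrm i\eta)^{-1}=E^{1/2}GE^{1/2}.
$$

The least eigenvalue of $E$ tends to zero, so the elementary bound on $\|G\|$ diverges. The next lemma is the main estimate. It shows that noise couples the leading coordinates to later ones strongly enough to keep $G$ bounded.

**Lemma S4.** *For every $\eta>0$, $\|G\|=O_p(1)$.*

*Proof.* By Lemma S3, it suffices to treat $T'$. Let $\Pi_0$ project on $\operatorname{span}(e_1,\dots,e_K)$. Since $2r_n\le K$ eventually, $\operatorname{span}(e_{K+1},\dots,e_{6K})$ contains a subspace of dimension $4K$ orthogonal to $\operatorname{ran}A'+\operatorname{ran}A'^\top$. Let $\Pi_1$ project on it, and put $F=\Pi_1\Delta^{-1/2}$. Then $\|F\|\le C$, and (S2), applied to $A'$, shows that

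$$
FT'=\Pi_1\mathbf ZD\mathbf V'^\top\Delta^{1/2}
$$

has mean zero. Lemma S1 gives $\|FT'\|=O_p(1)$.

Write $FT'\Pi_0=\Pi_1\mathbf Z\,\Xi$, where $\Xi=D\mathbf V'^\top\Delta^{1/2}\Pi_0$ is independent of $\Pi_1\mathbf Z$ by (S2). We have $\Delta_j\ge1/2$ for $j\le K$. Thus (S1) and Lemma S1, with $\Lambda=KD^2$, give $K\Xi^\top\Xi\succeq c\Pi_0$ with probability tending to one. Given such a $\Xi$, the restriction of $\Pi_1\mathbf Z$ to its range is a $4K\times K$ standard Gaussian matrix. Its least singular value exceeds $\sqrt K/2$ with probability tending to one. On these events,

$$
\|FT'\Pi_0x\|\ge c\|\Pi_0x\|\qquad\text{for all complex }x .
$$

Now let $\|x\|=1$ and $y=(T'-\mathrm i\eta E)x$. The imaginary part of $\bar x^\top y$ gives $\eta\|E^{1/2}x\|^2\le\|y\|$. Moreover,

$$
\|(I-\Pi_0)x\|\le\sqrt2\|E^{1/2}x\|,\qquad
c\|\Pi_0x\|\le\|F\|(\|y\|+\eta\|Ex\|)+\|FT'\|\|(I-\Pi_0)x\| .
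$$

Hence $1\le O_p(1)(\|y\|+\|y\|^{1/2})$ uniformly in $x$, which proves the lemma. ∎

Let $Q_\tau$ be the spectral projection of $\mathcal M$ for $[-\tau,\tau]$. Since $Q_\tau\preceq2\tau\operatorname{Im}(\mathcal M-\mathrm i\tau)^{-1}$, Lemma S4 gives

$$
\|E^{-1/2}Q_\tau E^{-1/2}\|=O_p(1)\qquad\text{for each }\tau>0. \tag{S6}
$$

**Lemma S5.** *Put $\kappa(\eta)=(\eta^2/I_\alpha)^{\alpha/(2\alpha-1)}$ and $v=\eta/\kappa(\eta)$. The following limits hold in probability.*

*(a) For $0<a<a'<\infty$ and $\varphi$ continuous on $[a,a']$,*

$$
\frac1K\sum_{aK<j\le a'K}\varphi(j/K)\{(\mathcal M-\mathrm i\eta)^{-1}\}_{jj}\to\int_a^{a'}\frac{\mathrm i\,\varphi(x)}{\eta+vx^{-\alpha}}\,dx .
$$

*(b) If $A$ has finite rank, then $g^\top Gy\to\mathrm i\,g^\top y/v$ for fixed $g\in S^\perp$ and $y\in H$.*

*Proof.* For $\delta>0$, let $B=\eta E+\delta\Delta$ and $G_\delta=(T-\mathrm iB)^{-1}$. Such an inverse has norm at most $1/\min(\eta,\delta)$ for any self-adjoint $T$. Also $\|G-G_\delta\|\le2\delta\|G\|^2$ when $\delta\|G\|\le1/2$. By Lemma S4, we may compute limits for fixed $\delta$ and then let $\delta\downarrow0$. Define $v_n$ by

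$$
\mathrm iv_n=K^{-1}\operatorname{tr}(\Delta G_\delta).
$$

It is bounded, and $\operatorname{Re}v_n\ge0$.

*Step 1: removing one direction.* Let $A$ have finite rank and let $g\in S^\perp$ be a unit vector. By (S2), $\xi=\mathbf V^\top g$ is standard normal and independent of $\mathbf V_g=(I-gg^\top)\mathbf V$. Define $T_g$ from $\mathbf V_g$ as $T$ is defined from $\mathbf V$, and put $G_g=(T_g-\mathrm iB)^{-1}$. Then

$$
T=T_g+\tilde g\zeta^\top+\zeta\tilde g^\top+\omega\tilde g\tilde g^\top, \tag{S7}
$$

where $\tilde g=\Delta^{1/2}g$, $\zeta=\Delta^{1/2}\mathbf V_gD\xi$ and $\omega=\xi^\top D\xi$. Here $\mathbb E\omega^2=2/K$.

Given $\mathbf V_g$, the vector $\zeta$ is centered Gaussian with covariance $\Sigma_g=\Delta^{1/2}\mathbf V_gD^2\mathbf V_g^\top\Delta^{1/2}$. Since $\mathbb E\|\tilde g\xi^\top D\|_F^2\le1/K$, Lemma S2 and (S5) give $\mathbb E\|\Sigma_g-\Delta/K\|_1\to0$ uniformly in $g$. It follows that $\mathbb E\|\Sigma_g\|_F\to0$ uniformly, and that $\|\zeta\|=O_p(1)$.

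The conditional mean of $\zeta^\top G_g\zeta$ is $\operatorname{tr}(\Sigma_gG_g)$, and its conditional variance is at most $2\|G_g\|^2\|\Sigma_g\|_F^2$. The operator $G_g-G_\delta$ has bounded norm and rank at most two. Hence, uniformly in $g$ and in deterministic unit vectors $y$,

$$
\mathbb E|\zeta^\top G_g\zeta-\mathrm iv_n|\to0,\qquad\mathbb E|\zeta^\top G_gy|\to0. \tag{S8}
$$

*Step 2: the case $A=0$.* Take $g=e_j$. The Schur complement formula gives

$$
1/(G_\delta)_{jj}=\Delta_j\omega-\mathrm iB_j-\Delta_j\zeta^\top G_g\zeta .
$$

Both $(G_\delta)_{jj}$ and $(B_j+\Delta_jv_n)^{-1}$ are bounded, so (S8) implies

$$
\sup_j\mathbb E\Big|(G_\delta)_{jj}-\frac{\mathrm i}{B_j+\Delta_jv_n}\Big|\to0. \tag{S9}
$$

Summing with weights $\Delta_j/K$ yields

$$
v_n=\frac1K\sum_j\frac1{\eta\lambda_K/\lambda_j+\delta+v_n}+o_p(1).
$$

Regard the normalized sum as a function of $z=v_n$ on $\operatorname{Re}z\ge0$. It is uniformly Lipschitz, and by dominated convergence it tends, uniformly on compact sets, to

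$$
\Psi(z)=\int_0^\infty\frac{dx}{\eta x^\alpha+\delta+z}=I_\alpha\eta^{-1/\alpha}(\delta+z)^{1/\alpha-1}.
$$

The imaginary parts of $z$ and $\Psi(z)$ have opposite signs, and $\Psi$ decreases on $[0,\infty)$. Thus $\Psi$ has exactly one fixed point $v_\delta$ in the closed half-plane, and $v_n\to v_\delta$ in probability. As $\delta\downarrow0$, $v_\delta$ tends to the positive solution of $v^{2-1/\alpha}=I_\alpha\eta^{-1/\alpha}$, which is $\eta/\kappa(\eta)$. Multiplying the entries in (S9) by $E_j$ now proves (a) for $A=0$.

*Step 3: general $A$.* By Lemma S3, $G_\delta-G_\delta^0$ is the sum of an operator of norm $o_p(1)$ and a uniformly bounded operator of rank $o(K)$. Therefore $K^{-1}\operatorname{tr}\{F(G_\delta-G_\delta^0)\}=o_p(1)$ whenever $\|F\|\le C$ and $\|F\|_1\le CK$. This proves (a), and the limit $v_n\to v_\delta$, in general.

*Step 4: proof of (b).* Since $S$ has finite dimension, the finite combinations of the $e_j$ that lie in $S^\perp$ are dense in $S^\perp$. We may thus take $g$ to be such a combination, of norm one. Then $\tilde g\to g$, and $x=\Delta^{-1/2}g$ satisfies $x\to g$, $T_gx=0$ and $Bx\to\delta g$. Hence $G_gg=\mathrm ig/\delta+o(1)$.

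Put $u=G_\delta y$. By (S7),

$$
u=G_g\{y-g(\zeta^\top u)-\zeta(g^\top u)\}+o_p(1).
$$

Multiply by $g^\top$ and by $\zeta^\top$, and use $G_g^\top=G_g$ and (S8). This gives

$$
g^\top u=\frac{\mathrm i}{\delta}(g^\top y-\zeta^\top u)+o_p(1),\qquad\zeta^\top u=-\mathrm iv_\delta\,g^\top u+o_p(1).
$$

Thus $g^\top u\to\mathrm i\,g^\top y/(\delta+v_\delta)$. Let $\delta\downarrow0$. ∎

We also need the following form of the classical continuity theorem for Stieltjes transforms.

**Lemma S6.** *Let $\mu_n$ be random finite signed measures on $\mathbb R$ with $\int(1+t^2)^{-1}d|\mu_n|=O_p(1)$. Let $m$ be analytic on the upper half-plane and continuous up to the real line, with $\operatorname{Im}m\ge0$. Suppose that $m_n(z)=\int(t-z)^{-1}d\mu_n(t)\to m(z)$ in probability for all $z=\mathrm i\eta$, $\eta>0$. Then $\int\chi\,d\mu_n\to\pi^{-1}\int\chi\operatorname{Im}m\,dt$ in probability for every continuous $\chi$ of compact support.*

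*Proof.* The integral of $k_z(t)=(1+tz)/(t-z)$ against $\mu_n(dt)/(1+t^2)$ is $m_n(z)-\operatorname{Re}m_n(\mathrm i)$. For $z=\mathrm i\eta$, it converges to the integral of $k_z$ against the Nevanlinna measure of $m$ on $\mathbb R\cup\{\infty\}$. On $\mathbb R$, that measure has density $\operatorname{Im}m(t)/\{\pi(1+t^2)\}$. By uniqueness of the Nevanlinna representation and the Hahn–Banach theorem, the real and imaginary parts of the $k_{\mathrm i\eta}$ span a dense subspace of $C(\mathbb R\cup\{\infty\})$. Approximate $(1+t^2)\chi(t)$ in this subspace. ∎

### Proofs of the main results

**Proof of Theorem 3.1.** *The limiting spectral measures.* Let $q=2\vartheta/\pi\in(1,2)$, so that $\kappa(\eta)$ is a positive multiple of $\eta^q$. With principal powers, the functions $\mathrm i/v$ and $\mathrm i/(\eta+vx^{-\alpha})$ of $z=\mathrm i\eta$ extend to

$$
m_0(z)=-\frac{\kappa(-\mathrm iz)}z,\qquad
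m_x(z)=\frac1{-z+x^{-\alpha}/m_0(z)}=-\frac1q\frac d{dz}\log\{1+x^\alpha\kappa(-\mathrm iz)\}.
$$

The function $m_0$ is a positive multiple of $\mathrm i(-\mathrm iz)^{q-1}$. Hence both functions have positive imaginary part on the upper half-plane and are continuous up to the real line. At $z=\pm\tau$, we have $\kappa(-\mathrm iz)=\kappa(\tau)e^{\mp\mathrm i\vartheta}$. Their imaginary parts on the real line are therefore even, and

$$
\frac1\pi\int_{-\tau}^\tau\operatorname{Im}m_x=h\{\kappa(\tau)x^\alpha\},\qquad
\frac1\pi\int_{-\tau}^\tau\operatorname{Im}m_0=\kappa(\tau)\frac{\sin\vartheta}\vartheta. \tag{S10}
$$

For continuous $\varphi\ge0$, Lemmas S5(a) and S6 give

$$
\frac1K\sum_{aK<j\le a'K}\varphi(j/K)\|Q_\tau e_j\|^2\to\int_a^{a'}\varphi(x)h\{\kappa(\tau)x^\alpha\}\,dx. \tag{S11}
$$

For the spectral projection $Q_\tau^-$ of $[-\tau,0]$, the limit is half as large.

For $0<p<1$, take imaginary parts in the Mellin integral

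$$
\int_0^\infty y^{-p-1}\log(1+ye^{\mathrm i\vartheta})\,dy=\frac{\pi e^{\mathrm ip\vartheta}}{p\sin\pi p}.
$$

Using $p=1/\alpha$ and $p=1-1/\alpha$, together with $(1-1/\alpha)\vartheta=\pi-\vartheta$, we obtain

$$
\int_0^\infty\{1-h(x^\alpha)\}\,dx=b_\alpha,\qquad
\int_0^\infty x^{-\alpha}h(x^\alpha)\,dx=\frac{c_\alpha b_\alpha^{1-\alpha}}{\alpha-1}. \tag{S12}
$$

*Counting eigenvalues.* Let $N(\tau)=\sum_j\|(I-Q_\tau)e_j\|^2$ be the number of eigenvalues of $\mathcal M$ outside $[-\tau,\tau]$. We claim that

$$
N(\tau)/K\to b_\alpha\kappa(\tau)^{-1/\alpha}. \tag{S13}
$$

First let $A=0$. The indices $j\le aK$ contribute at most $aK$. For $j>K$, the inequality $I-Q_\tau\preceq2\mathcal M^2(\mathcal M^2+\tau^2)^{-1}$ gives, with $\eta=\tau$,

$$
\|(I-Q_\tau)e_j\|^2\le2\|E^{1/2}GTE^{-1/2}e_j\|^2\le4\|G\|^2\|Te_j\|^2 .
$$

Also $\mathbb E\|Te_j\|^2\le2\Delta_j\operatorname{tr}\Delta/K$. By (S4) and Lemma S4, the indices $j>a'K$ contribute $O_p(1)K(a')^{1-\alpha}$, with tightness uniform in $a'\ge1$. Now (S11) and (S12) prove (S13).

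For general $A$, Lemma S3 and (S4) show that $\mathcal M-\mathcal M^0$ is the sum of an operator of rank at most $2aK+2r_n$ and an operator of norm $o_p(1)$. This follows by separating the first $\lfloor aK\rfloor$ rows and columns of $E^{-1/2}(T-T')E^{-1/2}$. By Weyl's inequalities, for $0<\varepsilon<\tau$ and with probability tending to one,

$$
N^0(\tau+\varepsilon)-2aK-2r_n\le N(\tau)\le N^0(\tau-\varepsilon)+2aK+2r_n .
$$

Letting $a$ and $\varepsilon$ decrease to zero proves (S13) in general.

The limit in (S13) decreases strictly in $\tau$. It equals one at $\tau_\alpha$, because $\kappa(\tau_\alpha)=b_\alpha^\alpha$. This proves (i), and shows that for small $\varepsilon>0$, with probability tending to one,

$$
Q_{\tau_\alpha-\varepsilon}\preceq I-P_K\preceq Q_{\tau_\alpha+\varepsilon}. \tag{S14}
$$

Part (ii) follows from (S11) and (S14). Part (iv) follows from (S6) and (S14).

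*The SFPC error.* Put $\widehat\Sigma=n^{-1}\mathbf Y\mathbf Y^\top$. Lemma S2 with $\Lambda=I/n$ gives

$$
\|E^{1/2}(\widehat\Sigma-\Gamma)E^{1/2}\|_1=o_p(K\lambda_K). \tag{S15}
$$

By (S6), it follows that $\operatorname{tr}(\widehat\Sigma Q_\tau)=\sum_j\lambda_j\|Q_\tau e_j\|^2+o_p(K\lambda_K)$. Again by (S6), $\lambda_j\|Q_\tau e_j\|^2\le O_p(1)\lambda_K\Delta_j$ uniformly in $j$. The indices outside $(aK,a'K]$ thus contribute at most $O_p(1)K\lambda_K\{a+(a')^{1-\alpha}\}$. Using (S11) with $\varphi(x)=x^{-\alpha}$, and then (S12), we find

$$
\frac{\operatorname{tr}(\widehat\Sigma Q_\tau)}{K\lambda_K}\to\kappa(\tau)^{1-1/\alpha}\,\frac{c_\alpha b_\alpha^{1-\alpha}}{\alpha-1}. \tag{S16}
$$

Together with (S14), this gives $\mathcal E(P_K)/(K\lambda_K)\to c_\alpha/(\alpha-1)$.

*The FPC error.* The quantity $\mathcal E_K^{\rm FPC}$ is the sum of the eigenvalues of $\widehat\Sigma$ after the $K$th. By (S4) and (S15), the compressions of $\widehat\Sigma$ and $\Gamma$ to the coordinates $j>aK$ differ by $o_p(K\lambda_K)$ in trace norm. Compression does not increase any eigenvalue, and sums of eigenvalues are 1-Lipschitz in trace norm. This gives the lower bound in

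$$
\sum_{j>(1+a)K}\lambda_j-o_p(K\lambda_K)\le\mathcal E_K^{\rm FPC}\le\sum_{j>K}\lambda_j+o_p(K\lambda_K).
$$

The upper bound follows by projecting on $e_1,\dots,e_K$. Since $\sum_{j>K}\lambda_j\sim K\lambda_K/(\alpha-1)$, letting $a\downarrow0$ completes (iii).

Finally, $I-P^+\succeq Q_\tau^-$ for every $\tau$, and (S16) holds for $Q_\tau^-$ with half the limit. That limit is unbounded in $\tau$, which proves (v). ∎

**Proof of Theorem 3.2.** Write $f_l=\Gamma^{1/2}g_l$, with $g_0\in S^\perp$ and $g_1\in S$. For Borel sets $\mathcal B$, define $\mu_{lk}(\mathcal B)=\lambda_K^{-1}\langle f_l,1_{\mathcal B}(\mathcal M)f_k\rangle$. The Stieltjes transform of $\mu_{lk}$ at $\mathrm i\eta$ is $g_l^\top\Delta^{1/2}G\Delta^{1/2}g_k$. Lemma S4 and the inequality $2|\mu_{01}|\le\mu_{00}+\mu_{11}$ give the tightness required in Lemma S6.

Since $\Delta^{1/2}\to I$ strongly, Lemma S5(b) shows that the transforms of $\mu_{00}$ and $\mu_{01}$ tend to $\|g_0\|^2m_0$ and to zero, respectively. By (S10),

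$$
\lambda_K^{-1}\|Q_\tau f_0\|^2\to\kappa(\tau)\frac{\sin\vartheta}{\vartheta}\|f_0\|_\Gamma^2. \tag{S17}
$$

With (S14), this gives $\lambda_K^{-1}\|(I-P_K)f_0\|^2\to d_\alpha\|f_0\|_\Gamma^2$.

It remains to bound the cross term. Let $0<\varepsilon<\tau_\alpha$. Take a continuous $\chi$ with values in $[0,1]$, equal to one for $|t|\le\tau_\alpha-\varepsilon$ and to zero for $|t|\ge\tau_\alpha+\varepsilon$. Lemma S6 gives $\langle f_0,\chi(\mathcal M)f_1\rangle=o_p(\lambda_K)$. On the event (S14),

$$
|\langle f_0,\{I-P_K-\chi(\mathcal M)\}f_1\rangle|\le\|(Q_{\tau_\alpha+\varepsilon}-Q_{\tau_\alpha-\varepsilon})f_0\|\,\|Q_{2\tau_\alpha}f_1\|.
$$

By (S17) and (S6), the right side is at most $\{C\sqrt\varepsilon+o_p(1)\}O_p(\lambda_K)$. Letting $\varepsilon\downarrow0$ shows that $\langle f_0,(I-P_K)f_1\rangle=o_p(\lambda_K)$. ∎

**Proof of Corollary 3.1.** Expand $\rho(u,t)=\sum_l\rho_l(u)e_l(t)$, where $\rho_l\in H_\Gamma$. Parseval's identity gives

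$$
\operatorname{ISE}(\widehat\rho)\ge\sum_l\|\rho_l-P_K\rho_l\|^2,\qquad
\sum_l\operatorname{dist}_\Gamma^2(\rho_l,\mathcal S)=\int_0^1\operatorname{dist}_\Gamma^2\{\rho(\cdot,t),\mathcal S\}\,dt .
$$

Apply Theorem 3.2 to finitely many terms, and let their number increase. The argument for $\beta$ is the same.

If $\widehat K=O_p(1)$ and the ISE tends to zero in probability, choose $K\to\infty$ so slowly that $K=o(n_W)$ and the ISE is $o_p(\lambda_K)$. Since $\widehat K\le K$ with probability tending to one, this contradicts the lower bound. If $\widehat K=o_p(n^{1/\alpha})$, there is a deterministic $K\to\infty$ with $K=o(n^{1/\alpha})$ and $\Pr(\widehat K\le K)\to1$. It satisfies $C_4$, and $n\lambda_K\to\infty$. ∎

**Proof of Proposition 4.1.** Conditions $C_2$ and $C_3$ hold, with $A=R$, $s_j(A)=(2j)^{-\gamma}$ and $n_W\asymp n$. The first limit is therefore Theorem 3.1(iii).

Let $K=o(n^{1/(2\gamma+1)})$, and write $Re_j=\varrho_je_j$. The rows of $\mathbf V$ are independent, so $\mathbb E\mathcal M$ is diagonal. Its odd entries vanish. Since all powers of $W$ have nonnegative trace,

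$$
(\mathbb E\mathcal M)_{jj}=\frac{\lambda_j\operatorname{tr}\{W(I-\varrho_jW)^{-2}\}}{\sigma\sqrt K\lambda_K}\ge\frac{2\varrho_j\lambda_j\sigma}{\sqrt K\lambda_K}.
$$

For the $K$ even indices in $(K,3K]$, this is at least $c\sqrt nK^{-\gamma-1/2}$, which tends to infinity.

Fix $\varepsilon\in(0,1)$ and put $m=\lfloor\varepsilon K\rfloor$. The bound $\|T-\mathbb ET\|=O_p(1)$ did not use the last part of $C_4$. Hence the compression of $\mathcal M-\mathbb E\mathcal M$ to the coordinates $j>m$ has norm $O_p(1)$. By the min–max principle, $s_K(\mathcal M)\to\infty$ in probability.

The span of the $e_j$ with odd $j\in(m,5m]$ has dimension $2m$. It contains a subspace of dimension at least $m$ on which $\mathcal Mx$ is orthogonal to $e_1,\dots,e_m$. Uniformly on this subspace, $\|\mathcal Mx\|\le O_p(1)\|x\|$, and so

$$
\|P_Kx\|\le\|\mathcal Mx\|/s_K(\mathcal M)=o_p(1)\|x\|.
$$

Consequently,

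$$
\operatorname{tr}\{\Gamma(I-P_K)\}\ge m\lambda_{5m}\{1-o_p(1)\}\ge c\,\varepsilon^{1-\alpha}K\lambda_K\{1-o_p(1)\},
$$

where $c$ does not depend on $\varepsilon$.

By (S1), $c\Gamma\preceq\mathbb E\widehat\Sigma\preceq C\Gamma$. Lemma S1 gives $\|\widehat\Sigma-\mathbb E\widehat\Sigma\|=O_p(n^{-1/2})$, and the Gaussian quadratic form $\operatorname{tr}\widehat\Sigma$ has variance $O(1/n)$. Thus

$$
\mathcal E(P_K)\ge c\operatorname{tr}\{\Gamma(I-P_K)\}-O_p(Kn^{-1/2}).
$$

Here $n^{-1/2}=o(\lambda_K)$ because $\gamma\ge\alpha$. Finally, projection on $e_1,\dots,e_K$ and Markov's inequality give $\mathcal E_K^{\rm FPC}=O_p(K\lambda_K)$. Since $\varepsilon$ is arbitrary, the ratio diverges. ∎

## References

Bai, Z. D. and Zhang, L. X. (2010). The limiting spectral distribution of the product of the Wigner matrix and a nonnegative definite matrix. *Journal of Multivariate Analysis* 101.

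Beyaztas, U., Shang, H. L., Bakicierler Sezer, G., Mandal, A., Zoh, R. S. and Tekwe, C. D. (2024). Spatial function-on-function regression. arXiv:2412.17327.

Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026). Spatial function-on-function quantile regression. arXiv:2608.20919.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53.

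Hörmann, S. and Kokoszka, P. (2013). Consistency of the mean and the principal components of spatially distributed functional data. *Bernoulli* 19.

Hoshino, T. (2024). Functional spatial autoregressive models. arXiv:2402.14763.

Jombart, T., Devillard, S., Dufour, A.-B. and Pontier, D. (2008). Revealing cryptic spatial patterns in genetic variability by a new multivariate method. *Heredity* 101.

Khoo, T. H., Pathmanathan, D. and Dabo-Niang, S. (2023). Spatial autocorrelation of global stock exchanges using functional areal spatial principal component analysis. *Mathematics* 11.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* 151.

Pathmanathan, D., Dabo, I.-M., Khoo, T. H., Ali-Hassan, A. and Dabo-Niang, S. (2024). Spatial principal component analysis and Moran statistics for multivariate functional areal data. arXiv:2408.08630.

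Reiss, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics* 48.

Wang, L. and Paul, D. (2014). Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$. *Journal of Multivariate Analysis* 126.

Wartenberg, D. (1985). Multivariate spatial correlation: A method for exploratory geographical analysis. *Geographical Analysis* 17.

Zhu, X., Huang, D., Pan, R. and Wang, H. (2020). Multivariate spatial autoregressive model for large scale social networks. *Journal of Econometrics* 215.
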